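# Tree Length Bounds the Approximation Gap of Semi-implicit Branch Length Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian phylogenetic inference needs a tractable model for the branch lengths of a tree. The semi-implicit model of Xie et al. (2024) performs well, yet it gives each edge its own independent hidden variable and so cannot express any dependence between branch lengths. We ask how much this costs. We prove that, in the long-sequence limit, the smallest gap attainable by its importance weighted bound is at most a constant times the total tree length. The constant depends only on the substitution model. The result holds for every reversible model with positive rates, every topology and any number of taxa, and branches may be arbitrarily long or have length zero. Linear dependence on tree length is optimal on every topology. The main ingredient is a reverse Hadamard inequality for the Fisher information of the branch lengths. We also show that, at bounded tree length, the unweighted semi-implicit bound loses a constant for every zero-length branch unless it uses exponentially many samples.

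## 1 Introduction

Bayesian phylogenetics describes uncertainty about evolutionary history by a posterior distribution over tree topologies and branch lengths. This posterior is usually explored by Markov chain Monte Carlo (Ronquist et al., 2012). Variational Bayesian phylogenetic inference (VBPI; Zhang and Matsen, 2019) fits a tractable distribution to it by maximizing a lower bound on the log marginal likelihood. Its accuracy is limited by the approximation gap, the part of the log marginal likelihood that no member of the variational family can recover.

The original VBPI model uses independent lognormal branch lengths. Zhang (2020) added dependence through normalizing flows. Xie et al. (2024) instead built a semi-implicit model, VBPI-SIBranch, on the work of Yin and Zhou (2018) and Sobolev and Vetrov (2019). With importance weighted training, it has a better evidence lower bound than the flows on six of their eight data sets. However, its hidden variables are independent across edges and enter after all message passing is over. Given the topology, it is therefore a product distribution with flexible factors. A tree with $N$ taxa has $2N-3$ branch lengths, all coupled through the likelihood. How large can the gap of such a model be?

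Independent approximations are known to work well empirically (Fourment et al., 2020), as are gamma approximations of single branches (Aberer et al., 2016). General theory bounds the mean-field gap of a strongly log-concave target by its curvature and mixed derivatives (Lacker et al., 2024), and Gaussian targets are understood in detail (Margossian et al., 2025). Applying that theory here requires control of the phylogenetic Fisher information. The closest result we know is due to Clancy et al. (2025). They treat the symmetric two-state model with all mutation probabilities between two fixed multiples of a small $\delta$, and prove that the expected Hessian is diagonally dominant. This yields a limiting gap $O(N\delta^2)$ in their regime. It does not cover nucleotide models, long branches, branches of very different lengths, or polytomies.

In this work, we remove all four restrictions and determine the order of the worst limiting gap at every tree length. If $T$ is the sum of the branch lengths, the Fisher information $I$ satisfies

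$$
\det I\ \ge\ e^{-CT}\prod_e I_{ee},
$$

where $C$ depends only on the rate matrix. It follows that the limiting gap of VBPI-SIBranch is $O(T)$, however many taxa share that length. This is weaker than $O(N\delta^2)$ in the special regime above, but on every topology and for every $T$ some branch lengths attain it up to a constant. Because zero lengths are allowed, we also obtain an exponential separation between the two training objectives of Xie et al. (2024).

Section 2 fixes the model and the objectives. Section 3 states the results, Section 4 gives extremal examples, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Background

### 2.1 Phylogenetic Trees

Let $\tau$ be an unrooted bifurcating topology with $N\ge3$ leaves and $n=2N-3$ edges. A vector $q\in[0,\infty)^n$ of branch lengths is *admissible* if distinct leaves are at positive distance. Zero-length edges, and hence polytomies, are allowed. The *tree length* is $T=\sum_e q_e$.

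Each internal node $w$ has three *arms*. An arm consists of an edge at $w$ and everything beyond that edge. The *depth* $d_a$ of an arm $a$ is the distance from $w$ to the nearest leaf of $a$.

### 2.2 Bayesian Phylogenetic Inference

Characters take values in a finite alphabet $\Omega$ of size $r\ge2$. They evolve under a known rate matrix $\mathbf Q$ that has positive off-diagonal entries and is reversible with respect to its stationary distribution $\eta$. This includes the Jukes–Cantor, HKY and GTR models. Write $P_{\sigma\rho}(t)=(e^{t\mathbf Q})_{\sigma\rho}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mathbf Q$ and may change from line to line.

Let $p=p_q$ be the law of one site pattern $y\in\Omega^N$ under the stationary process. It is positive when $q$ is admissible. For signed measures on $\Omega^N$, set

$$
\langle v,v'\rangle=\sum_y\frac{v(y)v'(y)}{p(y)},\qquad \|v\|^2=\langle v,v\rangle .
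$$

The Fisher information is $I_{ef}=\langle\partial_ep,\partial_fp\rangle$, where $\partial_e=\partial/\partial q_e$.

The alignment $Y$ has $S$ independent sites. We put i.i.d. exponential priors of a fixed rate on the branch lengths, and write $P(q\mid\tau,Y)$ for their posterior.

### 2.3 Semi-implicit Branch Length Distributions

On a fixed topology, VBPI-SIBranch draws, independently for each edge,

$$
z_e\sim\mathcal N(0,\mathrm{Id}),\qquad \log q_e\mid z_e\sim\mathcal N\big(\mu_e(z_e),s_e(z_e)^2\big). \tag{1}
$$

Its reverse model $R(z\mid q)$ is a product over edges of diagonal normal distributions, with the mean and scale of $z_e$ depending on $q_e$. To isolate the approximation gap, we allow all these means and positive scales to be arbitrary continuous functions.

Draw $(z^0,q)$ from (1) and $z^1,\dots,z^J$ independently from $R(\cdot\mid q)$, and form the weight

$$
W=P(Y,q\mid\tau)\bigg/\frac1{J+1}\sum_{j=0}^J\frac{Q(q\mid z^j)Q(z^j)}{R(z^j\mid q)}.
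$$

The *multi-sample importance weighted lower bound* (MIWLB) is $L_w^{K,J}=\mathbb E\log\big(K^{-1}\sum_{k=1}^KW_k\big)$, where the $W_k$ are independent copies of $W$. The *multi-sample semi-implicit lower bound* (MSILB), written $L^{K,J}$, is the case $R(z\mid q)=Q(z)$. For $K\ge1$ and $J\ge0$,

$$
L_w^{1,0}\le L_w^{1,J}\le \log P(Y\mid\tau)-D_{\mathrm{KL}}\big(Q(q)\,\|\,P(q\mid\tau,Y)\big),\qquad L_w^{1,J}\le L_w^{K,J}. \tag{2}
$$

The first chain is due to Sobolev and Vetrov (2019); see also Xie et al. (2024, Theorem 3). The last inequality is Jensen's.

We study the gaps

$$
\Delta_w^{K,J}=\log P(Y\mid\tau)-\sup L_w^{K,J},\qquad \Delta^{K,J}=\log P(Y\mid\tau)-\sup L^{K,J}.
$$

The first supremum is over (1) and its reverse models. The second is over a larger class: any mixing distribution, and any dependence of a diagonal lognormal $Q(q\mid z)$ on $z$. This only strengthens our lower bound on $\Delta^{K,J}$.

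## 3 Methodology

We first identify the gap of the MIWLB with a mean-field gap. We then prove an inequality for the Fisher information and apply it to both objectives.

### 3.1 Reduction to Product Distributions

Let $\Delta_{\mathrm{mf}}$ be the infimum of $D_{\mathrm{KL}}(Q\,\|\,P(\cdot\mid\tau,Y))$ over all product distributions $Q=\prod_eQ_e$.

**Proposition 1.** *For every alignment and all $K\ge1$, $J\ge0$, we have $\Delta_w^{K,J}\le\Delta_w^{1,J}=\Delta_{\mathrm{mf}}$.*

The proof uses the familiar fact that a hierarchical model with vanishing noise becomes a flow (Nielsen et al., 2020).

*Proof.* The marginal of (1) is a product, so (2) gives $\Delta_w^{1,J}\ge\Delta_{\mathrm{mf}}$. By (2), it remains to show $\Delta_w^{1,0}\le\Delta_{\mathrm{mf}}$. Use coordinates $x_e=\log q_e$. The log posterior density is continuous, and its absolute value is at most a data-dependent multiple of $\sum_e\exp|x_e|$.

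Take a product distribution of finite divergence. Condition it on a large box, mollify each factor, and mix each factor with a small multiple of $\mathcal N(0,1)$. Each step raises the divergence by an arbitrarily small amount; for the last two, use concavity of entropy. Each factor now has a positive continuous density proportional to the standard normal density outside a compact set. It is therefore the law of $f_e(z_e)$ for a scalar standard normal $z_e$ and an increasing $C^1$ map with $f_e'>0$ and $f_e'(z)\to1$ as $|z|\to\infty$.

Let $g_e=f_e^{-1}$. Choose $x_e=f_e(z_e)+s\varepsilon_e$ with standard normal $\varepsilon_e$, and the reverse model $\mathcal N(g_e(x_e),s^2g_e'(x_e)^2)$. Any further hidden coordinates are ignored and given their prior as reverse model. As $s\to0$,

$$
\log\frac{R(z_e\mid x_e)}{Q(x_e\mid z_e)}=-\log g_e'(x_e)+\frac{\varepsilon_e^2}2-\frac{(z_e-g_e(x_e))^2}{2s^2g_e'(x_e)^2}\longrightarrow\log f_e'(z_e).
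$$

The left side is dominated by a multiple of $1+\varepsilon_e^2$. Hence $L_w^{1,0}$ converges to the evidence lower bound of the chosen product distribution. ∎

### 3.2 A Reverse Hadamard Inequality for Branch Lengths

**Definition 1 (Local Length).** The *local length* of an edge $e$ is $D_e=q_e+\sum_a d_a$, summed over the arms at the endpoints of $e$ that do not contain $e$.

There are four such arms for an internal edge and two for a pendant edge. Thus $D_e$ is the length of a shortest quartet or triple around $e$, a weighted version of the short quartets of Erdős et al. (1999).

**Theorem 1.** *For every topology and every admissible $q$, the matrix $I$ is positive definite, and every edge satisfies*

$$
V_e:=I_{ee}\,(I^{-1})_{ee}\ \le\ \exp(CD_e).
$$

The quantity $V_e$ is the factor by which the Cramér–Rao bound for $q_e$ grows when all other lengths are unknown.

The difficulty is that $I_{ee}$ has no upper bound in terms of $D_e$. On a zero-length edge it can be enormous and dominated by very rare site patterns, so an estimator based on four leaves can be far from efficient. Appendix A constructs a linear map that removes all substitutions from the path to a nearest leaf. For a short path, this map is close to the identity in the norm $\|\cdot\|$, whatever is attached to the path. Appendix B.1 combines up to four such maps to separate $\partial_ep$ from all other derivatives at once.

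**Theorem 2.** *For every topology and every admissible $q$,*

$$
\Gamma(q):=\frac12\log\frac{\prod_eI_{ee}}{\det I}\ \le\ \frac12\sum_e\log V_e\ \le\ CT.
$$

*Conversely, for every topology and every $T>0$ there are positive branch lengths of total length $T$ with $\Gamma(q)\ge cT$.*

*Proof.* The first inequality is Hadamard's inequality for $I^{-1}$. For the second, by Theorem 1 it suffices to show $\sum_eD_e\le11T$.

Root the tree at a leaf, and label the two child edges of each internal node left and right. From each internal node, go left once and then always right until a leaf is reached. These paths are edge-disjoint, because the start of a path is recovered from any of its edges by moving up to the nearest left edge. The mirrored paths are also edge-disjoint. So the depths of all downward arms sum to at most $2T$.

The depth of the upward arm at a node is at most the length of its parent edge plus the depth of the parent's other downward arm, if there is one. These depths therefore sum to at most $3T$. Each arm occurs in two local lengths, which gives $\sum_eD_e\le T+2\cdot5T$.

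The converse is proved in Section 4.1. ∎

### 3.3 Approximation Gap of the Importance Weighted Lower Bound

When some branch lengths vanish, the limiting posterior is a truncated Gaussian with a random center. The next proposition shows that truncation never increases the Gaussian mean-field gap.

**Proposition 2.** *Let $I$ be positive definite, let $b\in\mathbb R^n$, and let $P$ have density proportional to $\exp(b^\top h-\frac12h^\top Ih)$ on a nondegenerate compact box $\mathcal B$. There is a product distribution $Q$ on $\mathcal B$ with*

$$
D_{\mathrm{KL}}(Q\|P)\le\frac12\log\frac{\prod_eI_{ee}}{\det I}.
$$

*Proof.* Write $I=I_0+O$, where $I_0$ is the diagonal part. For $\bar h\in\mathcal B$, let $Q^{\bar h}$ be the product distribution on $\mathcal B$ with density proportional to $\exp((b-O\bar h)^\top h-\frac12h^\top I_0h)$. By Brouwer's theorem, some $\bar h$ equals the mean of $Q=Q^{\bar h}$. This is the usual mean-field fixed point.

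Put $\xi=h-\bar h$. Then $P/Q\propto\exp(-\frac12\xi^\top O\xi)$ and $\mathbb E_Q\,\xi^\top O\xi=0$, so

$$
D_{\mathrm{KL}}(Q\|P)=\log\mathbb E_Q\exp\big(-\tfrac12\xi^\top O\xi\big).
$$

Conditioning a normal variable on an interval does not increase its variance (Brascamp and Lieb, 1976). Applying this to all exponential tilts of $Q_e$ gives $\mathbb E\exp(t\xi_e)\le\exp(t^2/(2I_{ee}))$. The form $\xi^\top O\xi$ is affine in each coordinate. We may therefore replace the $\xi_e$ one at a time by independent $\mathcal N(0,1/I_{ee})$ variables without decreasing the expectation, as in the standard comparison for sub-Gaussian quadratic forms. The resulting integral is $(\det I_0/\det I)^{1/2}$. ∎

**Theorem 3.** *Let $Y$ be generated on $\tau$ with admissible branch lengths $q^*$ of total length $T$. Fix $\epsilon>0$ and let $S\to\infty$.*

1. *With probability tending to one, $\Delta_w^{K,J}\le\Gamma(q^*)+\epsilon\le CT+\epsilon$ for all $K\ge1$ and $J\ge0$.*
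2. *If every $q_e^*$ is positive, then $\Delta_w^{1,J}\to\Gamma(q^*)$ in probability.*
3. *Suppose the topology is also inferred, with a uniform prior and an unrestricted variational distribution $Q(\tau)$. With probability tending to one, the supremum of the full MIWLB is at least $\log P(Y)-CT-\epsilon$ for all $K$ and $J$.*

In the full MIWLB, each particle first draws a topology from $Q(\tau)$, and its weight gains the factor $P(\tau)/Q(\tau)$. The proof is in Appendix B.2. Together, Theorems 2 and 3 show that the worst limiting value of $\Delta_w^{1,J}$ at tree length $T$ lies between $cT$ and $CT$ on every topology.

### 3.4 Approximation Gap of the Semi-implicit Lower Bound

No bound in terms of $T$ alone holds for the MSILB.

**Theorem 4.** *For every $T_0>0$ there is $c_0=c_0(\mathbf Q,T_0)>0$ with the following property. In the setting of Theorem 3, suppose that $T\le T_0$ and that $n_0\ge1$ edges have length zero. Then*

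$$
\liminf_{S\to\infty}\ \Pr\Big(\Delta^{K,J}\ge c_0n_0-\log\big(K(J+1)\big)\text{ for all }K,J\Big)\ \ge\ 1-e^{-n_0/2}.
$$

The proof is in Appendix B.3. Taking $J=0$ and a point mass as mixing distribution covers the original lognormal model. The logarithmic term is a version of the known limit on what a finite mixture can gain (Jaakkola and Jordan, 1998). It applies because semi-implicit bounds are averages over finite mixtures (Molchanov et al., 2019).

## 4 Examples

### 4.1 A Close Pair of Taxa

We prove the converse in Theorem 2. Every topology has two leaves, say 1 and 2, adjacent to a common node $w$. Give their edges lengths $q_1=0$ and $q_2=\epsilon$. Give the third edge at $w$ length $t-\epsilon$, where $t=T$ if $N=3$ and $t=T/2$ otherwise. Spread any remaining length evenly over the other edges.

Let $a_\sigma$ be the law of the other leaves given state $\sigma$ at $w$, in the limit $\epsilon\to0$. For distinct states $\sigma,\rho$ at leaves 1 and 2,

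$$
p/\epsilon\to\eta_\sigma\mathbf Q_{\sigma\rho}a_\sigma,\qquad \partial_2p\to\eta_\sigma\mathbf Q_{\sigma\rho}a_\sigma,\qquad \partial_1p\to\eta_\sigma\mathbf Q_{\sigma\rho}a_\rho .
$$

Patterns with $\sigma=\rho$ make a bounded contribution to $I$. Hence $I_{12}^2/(I_{11}I_{22})\to1/(1+\chi)$, where $\chi$ is the average of the divergences $\chi^2(a_\rho\|a_\sigma)$ over $\sigma\ne\rho$, with weights proportional to $\eta_\sigma\mathbf Q_{\sigma\rho}$.

Data processing, exponential mixing of the chain, and the bound $P_{\sigma\gamma}(t)\ge c\min(t,1)$ give

$$
\chi\le\max_{\sigma,\rho}\chi^2\big(P_{\rho\cdot}(t)\,\|\,P_{\sigma\cdot}(t)\big)\le\frac{Ce^{-ct}}{\min(t,1)}.
$$

The determinant of a correlation matrix is at most any of its principal minors. Thus $\liminf_{\epsilon\to0}\Gamma\ge\frac12\log(1+1/\chi)\ge cT$. Fix a small $\epsilon$. By continuity we may move a little length from the third edge to $q_1$, making all lengths positive. ∎

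### 4.2 Star Phylogenies

Let all internal edges have length zero and all pendant edges have length $T/N$, so that $n_0=N-3$. By Theorem 3, the limiting gap of the MIWLB is at most $CT$, already with $K=1$ and $J=0$. By Theorem 4, at fixed $T$ the MSILB can match this only if $K(J+1)$ is exponential in $N$, apart from an event of exponentially small limiting probability. This holds even if its hidden variables are shared across edges.

Xie et al. (2024) observe the same ordering at finite sequence length. On their data set DS6, the MIWLB improves the lognormal evidence lower bound by 3.52 nats, and the MSILB improves it by 0.32. Our asymptotic results are consistent with these figures but do not predict them.

## 5 Conclusion

The semi-implicit model of VBPI-SIBranch treats branch lengths as independent. In the long-sequence limit, the worst-case cost of this independence is of the order of the tree length, whatever the number of taxa. The cost of lognormal factors grows with the number of zero-length branches, and the MSILB removes only a logarithmic part of it. On short trees with many unresolved edges, the shape of the marginals therefore matters far more than their dependence.

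**Limitations.** Theorems 1 and 2 are nonasymptotic. Theorems 3 and 4 let $S\to\infty$ on a fixed tree, and we do not bound the sequence length needed to approach the limit. We assume a correctly specified, known rate matrix without rate variation across sites. Unrestricted networks exclude amortization and optimization error. The constants are not optimized, and we have run no experiments.

## A Details of the Substitution Process

We use the standard uniformization of the chain. Fix $\lambda>\max_\sigma|\mathbf Q_{\sigma\sigma}|$, and let $U=\mathrm{Id}+\mathbf Q/\lambda$. This is a stochastic matrix with smallest entry $u>0$. *Events* fall on the tree as a Poisson process of rate $\lambda$, and each event updates the state by $U$. Event-free paths play the role of open paths in the percolation description of broadcasting (Evans et al., 2000).

With $\theta(t)=1-e^{-\lambda t}$, this representation gives

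$$
P_{\sigma\rho}(t)\ge u\theta(t),\qquad P_{\sigma\sigma}(t)\ge u,\qquad \eta_\sigma\ge u,\qquad |P'_{\sigma\rho}(t)|\le\lambda, \tag{3}
$$

and $P_{\sigma\rho}(t)\le\theta(t)$ for $\sigma\ne\rho$.

Two leaves at distance $t$ differ with probability $\psi(t)=1-\sum_\sigma\eta_\sigma P_{\sigma\sigma}(t)$. By reversibility and the spectral theorem, $\psi$ is a nonnegative combination of functions $1-e^{-\zeta t}$ with $0\le\zeta\le2\lambda$. We thus have

$$
\psi(t)\le\lambda t,\qquad \psi'(t)\ge ce^{-2\lambda t}. \tag{4}
$$

The norm of Section 2.2 satisfies $\|p\|=1$, and $\|v\|\le\|v'\|$ whenever $|v|\le v'$. The Cauchy–Schwarz inequality gives $|v(\mathcal E)|\le\|v\|\sqrt{p(\mathcal E)}$ for every set $\mathcal E$.

We also use the *Schur test*. Suppose a nonnegative kernel $H$ sends each point mass to a measure of mass at most $k_1$, and $Hp\le k_2p$. Then $\|H\|\le\sqrt{k_1k_2}$. Indeed, $(Hv)^2\le(Hp)\,H(v^2/p)$ pointwise; divide by $p$ and sum.

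A linear map that acts on measures over some of the leaves is extended to all leaves by tensoring with the identity. All operator norms refer to this extension.

**Lemma 1.** *Let $a$ be an arm at a node $w$, with depth $d$ and nearest leaf $\ell$. Let $a_\sigma$ be the law of its leaves given state $\sigma$ at $w$. There is a linear map $F_a$, acting only on the leaves of $a$, with the following properties.*

1. *The measure $F_aa_\sigma$ lies between $0$ and $a_\sigma$, has mass $e^{-\lambda d}$, and is supported on $\{y_\ell=\sigma\}$.*
2. *$\|F_a-\mathrm{Id}\|\le C\sqrt d\,e^{2\lambda d}$.*
3. *If $v=\sum_\sigma a_\sigma\otimes v_\sigma$ for nonnegative measures $v_\sigma$ on the other leaves, then $\|F_av\|\ge\frac12e^{-Cd}\|v\|$.*

*Proof.* If $d=0$, take $F_a=\mathrm{Id}$. Otherwise identify the path from $w$ to $\ell$ with $[0,d]$. Let $a_\sigma^t(y)$ be the probability, starting from $\sigma$, that $[0,t]$ contains no event and the leaves of $a$ show $y$. We will construct $F_a$ so that $F_aa_\sigma=a_\sigma^d$, which gives property 1.

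For a point $s$ of the path that is not a node, split a pattern into the states $y_{>s}$ of the leaves beyond $s$ and the remaining states $y_{<s}$. For $t'<s<t$, define two probabilities:

- $\pi_\sigma^{t',s}(y_{<s},\gamma)$ is the probability, starting from $\sigma$ at $w$, of no event in $[0,t']$, state $\gamma$ at $s$, and states $y_{<s}$.
- $\omega_\rho^{s,t}(y_{>s})$ is the probability, starting from $\rho$ at $s$, of no event in $(s,t]$ and states $y_{>s}$.

Decomposing according to the *last* event in $(t',t]$ gives

$$
a_\sigma^{t'}(y)-a_\sigma^t(y)=\lambda\int_{t'}^t\sum_{\gamma,\rho}\pi_\sigma^{t',s}(y_{<s},\gamma)\,U_{\gamma\rho}\,\omega_\rho^{s,t}(y_{>s})\,ds. \tag{5}
$$

Writing $v(y_{<s})$ for a marginal of $v$, define the nonnegative kernel

$$
H_{t',t}v(y)=\lambda\int_{t'}^tv(y_{<s})\sum_\rho\omega_\rho^{s,t}(y_{>s})\,ds.
$$

It sends each point mass to a measure of mass at most $r\lambda(t-t')$. Since $U_{\gamma\rho}\le1$, equation (5) implies

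$$
0\le a_\sigma^{t'}-a_\sigma^t\le H_{t',t}\,a_\sigma^{t'}. \tag{6}
$$

The same decomposition without the restriction on $[0,t']$, together with $U_{\gamma\rho}\ge u$, gives $uH_{t',t}a_\sigma\le a_\sigma$. The measure $p$ has the form in property 3, so $uH_{t',t}p\le p$. The Schur test now yields

$$
\|H_{t',t}\|\le\sqrt{r\lambda(t-t')/u}. \tag{7}
$$

Next define $F_a=\mathrm{Id}-B$, where

$$
Bv(y)=\lambda\int_0^d\sum_{\gamma,\rho}v(y_{<s},\,y_\ell=\gamma)\,\big(e^{-(d-s)\mathbf Q}U\big)_{\gamma\rho}\,\omega_\rho^{s,d}(y_{>s})\,ds.
$$

By the Markov property, $a_\sigma(y_{<s},y_\ell=\cdot)=\pi_\sigma^{0,s}(y_{<s},\cdot)\,e^{(d-s)\mathbf Q}$ as row vectors. So (5) gives $Ba_\sigma=a_\sigma-a_\sigma^d$, as required.

The entries of $e^{-(d-s)\mathbf Q}U$ are at most $e^{2\lambda d}$ in absolute value. Hence $|Bv|\le e^{2\lambda d}H_{0,d}|v|$, and (7) proves property 2.

For property 3, let $v^t=\sum_\sigma a_\sigma^t\otimes v_\sigma$, so that $v^0=v$ and $v^d=F_av$. By (6) and (7), $\|v^t\|\ge\frac12\|v^{t'}\|$ whenever $0\le t-t'\le u/(4r\lambda)$. The interval $[0,d]$ can be cut into at most $1+4r\lambda d/u$ such pieces. ∎

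## B Theoretical Results

### B.1 Proof of Theorem 1

Fix an edge $e$. Write $D=D_e$, which is positive by admissibility. Let $g=\partial_ep$ and $\mathcal V=\operatorname{span}\{\partial_fp:f\ne e\}$. We will show that $\operatorname{dist}(g,\mathcal V)>0$. Since $e$ is arbitrary, $I$ is then positive definite and

$$
V_e=\|g\|^2/\operatorname{dist}(g,\mathcal V)^2 .
$$

**Step 1.** We construct a linear map that vanishes on $\mathcal V$.

Let $A$ and $A'$ be the two sides of $e$. Let $\alpha_\sigma$ and $\beta_\rho$ be the laws of their leaves given the states at the two endpoints. With $m(\sigma,\rho)=P_{\sigma\rho}(q_e)/\eta_\rho$,

$$
p=\sum_{\sigma,\rho}\eta_\sigma\eta_\rho\,m(\sigma,\rho)\,\alpha_\sigma\otimes\beta_\rho,\qquad g=\sum_{\sigma,\rho}\eta_\sigma P'_{\sigma\rho}(q_e)\,\alpha_\sigma\otimes\beta_\rho .
$$

Subscripts $A$ and $A'$ denote marginals. Put $\bar p=p_A\otimes p_{A'}$ and $Mv=v_A\otimes p_{A'}+p_A\otimes v_{A'}$. The marginals of $p$ do not depend on $q_e$, so $Mg=0$.

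Every $v\in\mathcal V$ is a directional derivative of $p$ with $q_e$ fixed:

$$
v=\sum_{\sigma,\rho}\eta_\sigma\eta_\rho\,m(\sigma,\rho)\big(\dot\alpha_\sigma\otimes\beta_\rho+\alpha_\sigma\otimes\dot\beta_\rho\big). \tag{8}
$$

The dotted measures have mass zero, and $m$ has $\eta$-average one in each argument. Therefore $Mv$ is the sum (8) with $m$ replaced by $1$.

If a side consists of two arms, *mark* the nearest leaf chosen for each in Lemma 1. If a side is a single leaf, mark it. Let $F$ be the product of the maps $F_a$ over these arms, and write $F=F_A\otimes F_{A'}$. Let $\mathcal G$ be the set of patterns in which the marked leaves of $A$ share a state $x$, those of $A'$ share a state $x'$, and $x\ne x'$. Let $G$ be multiplication by the indicator of $\mathcal G$, which is an orthogonal projection.

Suppose $A$ has arms $a$ and $b$. Then

$$
F_A\alpha_\sigma=F_aa_\sigma\otimes F_bb_\sigma,\qquad F_A\dot\alpha_\sigma=F_a\dot a_\sigma\otimes F_bb_\sigma+F_aa_\sigma\otimes F_b\dot b_\sigma .
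$$

Each term has an undifferentiated factor, which forces a marked leaf to have state $\sigma$. So on $\mathcal G$ both measures vanish unless $\sigma=x$. This is also true if $A$ is a single leaf, and the same reasoning applies to $A'$.

Thus only the term $(\sigma,\rho)=(x,x')$ of (8) survives, and $Fv=m(x,x')\,FMv$ on $\mathcal G$. The map

$$
\Pi=GF-m(x,x')\,GFM
$$

therefore satisfies

$$
\Pi v=0\quad\text{for all }v\in\mathcal V,\qquad \Pi g=GFg. \tag{9}
$$

If $q_e=0$, then $m(x,x')=0$ on $\mathcal G$. Otherwise (3) gives $\bar p\le p/(u\theta(q_e))$, so the Schur test gives $\|M\|\le2(u\theta(q_e))^{-1/2}$. On $\mathcal G$ we also have $m(x,x')\le\theta(q_e)/u$. In both cases the second term of $\Pi$ has norm at most $C\sqrt{q_e}\,\|F\|$. Property 2 of Lemma 1 now gives

$$
\|F-\mathrm{Id}\|+\|\Pi-G\|\le C\sqrt D\,e^{CD}. \tag{10}
$$

Finally, (3) and property 1 give $|g|\le C\bar p$, $|Fg|\le CF\bar p$, and

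$$
0\le(\mathrm{Id}-G)F\bar p=\sum_\sigma\eta_\sigma^2\,F_A\alpha_\sigma\otimes F_{A'}\beta_\sigma\le p/u.
$$

Consequently,

$$
\|(\mathrm{Id}-G)F\bar p\|+\|(\mathrm{Id}-G)Fg\|\le C. \tag{11}
$$

**Step 2.** We show that $V_e\le Ce^{CD}$ for all $D$.

The total mass of $GFg$ is $e^{-\lambda(D-q_e)}\psi'(q_e)$. By (4),

$$
\|GFg\|\ge ce^{-2\lambda D}. \tag{12}
$$

Choose $t_0>0$, depending only on $\mathbf Q$, such that $P'_{\sigma\rho}(t)\ge c$ for all $\sigma\ne\rho$ and $t\le t_0$. If $q_e\le t_0$, then $0\le GF\bar p\le C\,GFg$. Apply property 3 to $\bar p$ one arm at a time; by property 1, each intermediate measure has the required form. With (11), this gives

$$
\|g\|\le C\|\bar p\|\le Ce^{CD}\|F\bar p\|\le Ce^{CD}\big(\|GFg\|+1\big).
$$

If $q_e>t_0$, then $\bar p\le Cp$ and so $\|g\|\le C$. In both cases (12) yields $\|g\|\le Ce^{CD}\|GFg\|$.

By (9) and (10), every $v\in\mathcal V$ satisfies

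$$
0<\|GFg\|=\|\Pi(g-v)\|\le Ce^{CD}\|g-v\|.
$$

Hence $\operatorname{dist}(g,\mathcal V)>0$ and $V_e\le Ce^{CD}$.

**Step 3.** We improve this bound when $D\le1$.

Take two marked leaves on opposite sides of $e$. Their distance $t$ lies in $(0,D]$. Applying the Cauchy–Schwarz inequality to the event that they differ gives

$$
\|g\|\ge\psi'(t)/\sqrt{\psi(t)}\ge c/\sqrt D.
$$

By (10) and (11),

$$
\|(\mathrm{Id}-G)g\|\le C+C\sqrt D\,\|g\|\le C\sqrt D\,\|g\|.
$$

For $v\in\mathcal V$, equations (9) and (10) give $\|Gv\|=\|(G-\Pi)v\|\le C\sqrt D\,\|v\|$. Therefore

$$
|\langle g,v\rangle|\le\|g\|\,\|Gv\|+\|(\mathrm{Id}-G)g\|\,\|v\|\le C\sqrt D\,\|g\|\,\|v\|.
$$

It follows that $1/V_e\ge1-CD$. So $\log V_e\le CD$ when $D$ is below a threshold depending only on $\mathbf Q$. Above that threshold, Step 2 gives the same bound with a larger $C$. ∎

### B.2 Proof of Theorem 3

**Step 1.** We identify the limiting posterior. This is a boundary Bernstein–von Mises theorem (compare Bochkina and Green, 2014), which we prove in the form needed. Constants in this step may depend on the tree and the sample path.

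The posterior depends on $Y$ only through the pattern frequencies $\hat p$. Write $p=p_{q^*}$. By the central limit theorem and Skorokhod's representation, we may assume that $\sqrt S(\hat p-p)$ converges almost surely.

Put $h=\sqrt S(q-q^*)$, and let $\mathcal C=\{h:h_e\ge0\text{ whenever }q_e^*=0\}$. Taylor expansion gives, uniformly on compact subsets of $\mathcal C$,

$$
\Lambda_S(h):=S\sum_y\hat p(y)\log\frac{p_q(y)}{p(y)}\longrightarrow b^\top h-\tfrac12h^\top Ih,\qquad b\sim\mathcal N(0,I).
$$

Since $SD_{\mathrm{KL}}(\hat p\|p)=O(1)$, Pinsker's inequality gives

$$
\Lambda_S(h)=SD_{\mathrm{KL}}(\hat p\|p)-SD_{\mathrm{KL}}(\hat p\|p_q)\le O(1)-\tfrac S4\|p_q-p\|_1^2. \tag{13}
$$

The leaf distances are an injective linear function of $q$. Comparing mismatch probabilities and using (4), we obtain $\|p_q-p\|_1\ge c\min(1,|q-q^*|)$. Thus $\Lambda_S(h)\le O(1)-c\min(S,|h|^2)$.

The prior density is bounded, and it is continuous and positive at $q^*$. Dominated convergence applies on $|h|\le\sqrt S$. The remaining region contributes $O(S^{n/2}e^{-cS})$ to the normalizing integral. So the posterior $P_S$ of $h$ converges in total variation to $P_\infty$, the distribution $\mathcal N(I^{-1}b,I^{-1})$ conditioned on $\mathcal C$. The log densities converge uniformly on compact subsets of $\mathcal C$.

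**Step 2.** We prove parts 1 and 2. For a nondegenerate compact box $\mathcal B\subset\mathcal C$, Proposition 2 supplies a product distribution $Q$ on $\mathcal B$ with

$$
\lim_{S\to\infty}D_{\mathrm{KL}}(Q\|P_S)=D_{\mathrm{KL}}(Q\|P_\infty)\le\Gamma(q^*)-\log P_\infty(\mathcal B).
$$

Letting $\mathcal B$ increase to $\mathcal C$ gives $\limsup_S\Delta_{\mathrm{mf}}\le\Gamma(q^*)$ almost surely. Part 1 follows from Proposition 1 and Theorem 2.

Now suppose all lengths are positive, so that $P_\infty$ is Gaussian. Let $Q_S$ be product distributions within $1/S$ of optimal. Their divergences from the tight sequence $P_S$ are bounded, so they are tight. Every weak limit is a product. A product $Q$ with finite divergence from $P_\infty$ has finite variances $v_e$, and the Gaussian maximum entropy bound gives

$$
D_{\mathrm{KL}}(Q\|P_\infty)\ge\tfrac12\sum_e\big(I_{ee}v_e-1-\log v_e\big)-\tfrac12\log\det I\ge\Gamma(q^*).
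$$

Joint lower semicontinuity of the divergence proves part 2.

**Step 3.** We prove part 3. Let $\mathcal T$ be the set of topologies on which nonnegative branch lengths realize the true leaf distances. A tree metric determines its weighted tree up to zero-length edges (Semple and Steel, 2003). So all these realizations have the same $p$ and the same $T$, and part 1 applies to each.

On any other topology, the attainable distance vectors form a closed cone that excludes the true one. By (4) and (13), its marginal likelihood divided by the likelihood at the truth is exponentially small in $S$. By Step 1, the same ratio for a topology in $\mathcal T$ has order $S^{-n/2}$. Hence $P(\mathcal T\mid Y)\to1$.

Choose $Q(\tau)$ to be the posterior conditioned on $\mathcal T$. After optimizing the branch length models, the gap of the full bound with $K=1$ is

$$
-\log P(\mathcal T\mid Y)+\sum_{\tau\in\mathcal T}Q(\tau)\,\Delta_{\mathrm{mf}}(\tau).
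$$

Its limit superior is at most $CT$, with the constant of Theorem 2. Jensen's inequality extends the result to all $K$. ∎

### B.3 Proof of Theorem 4

Constants in this proof depend only on $\mathbf Q$ and $T_0$. Let $\mathcal A(P,Q)=\int\sqrt{PQ}$, and let $\mathcal A^*(P)$ be its supremum over diagonal lognormal $Q$.

**Step 1.** We reduce the claim to a bound on $\mathcal A^*$.

Keeping only the term $j=0$ in the denominator of the MSILB weight gives

$$
\mathbb E\sqrt{W/P(Y\mid\tau)}\le\sqrt{J+1}\;\mathcal A^*\big(P(\cdot\mid\tau,Y)\big).
$$

Jensen's inequality and subadditivity of the square root give $L^{K,J}\le\log K+2\log\mathbb E\sqrt W$. Therefore

$$
\Delta^{K,J}\ge-2\log\mathcal A^*\big(P(\cdot\mid\tau,Y)\big)-\log\big(K(J+1)\big). \tag{14}
$$

The quantity $\mathcal A^*$ cannot decrease under marginalization. It is unchanged by rescaling coordinates and is continuous in total variation. By Step 1 of Appendix B.2, it suffices to bound $\mathcal A^*(P)$, where $P$ is the limiting posterior of $(\sqrt{SI_{ee}}\,q_e)$ over the zero-length edges.

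This $P$ is $\mathcal N(x,\Sigma)$ conditioned on $[0,\infty)^{n_0}$, with a random center $x\sim\mathcal N(0,\Sigma)$. Here $\Sigma$ is a principal submatrix of $\tilde I^{-1}$, and $\tilde I$ is $I$ rescaled to unit diagonal. By Theorem 2,

$$
\operatorname{tr}\big(\tilde I+\tilde I^{-1}-2\,\mathrm{Id}\big)=\sum_e(V_e-1)\le\prod_eV_e-1\le C.
$$

So the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$.

Write $|h|_\Sigma^2=h^\top\Sigma^{-1}h$. The variable $|x|_\Sigma^2$ is chi-squared with $n_0$ degrees of freedom, so it is at most $4n_0$ with probability at least $1-e^{-n_0/2}$. We work on this event.

**Step 2.** We show that at least half the marginals $P_e$ are uniformly far from every lognormal distribution.

Let $f_e$ be the density of $P_e$. Integration by parts on the orthant gives

$$
\mathbb E_P\big[h^\top\Sigma^{-1}(h-x)\big]=n_0,\qquad f_e(0)=\mathbb E_P\big[\Sigma^{-1}(h-x)\big]_e .
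$$

The first identity implies $\mathbb E_P|h|_\Sigma^2\le6n_0$, and hence $\mathbb E_P|h-x|_\Sigma^2\le20n_0$. With the second, we get $\sum_e\big(\mathbb E_Ph_e^2+f_e(0)^2\big)\le26\kappa n_0$. Call $e$ *good* if its summand is at most $52\kappa$. At least $n_0/2$ edges are good.

Fix a good edge and write $f_e=\exp(-\phi)$. Differentiating under the integral gives $\phi''\le\kappa$. Prékopa's theorem, that marginals of log-concave functions are log-concave (see Brascamp and Lieb, 1976), gives $\phi''\ge1/\kappa$.

If $\phi'(0)>0$, then convexity and normalization give $\phi'(0)\le f_e(0)\le C$. If $\phi'(0)<0$, then $f_e$ increases on $[0,|\phi'(0)|/\kappa]$, so $\mathbb E_Ph_e^2\ge\phi'(0)^2/(8\kappa^2)$. In either case $|\phi'(0)|\le C$. Normalization then shows that $f_e\le C$ everywhere and $f_e\ge c$ on $[0,1]$.

Let $Q_e$ be lognormal with median $\mu$, at Kolmogorov distance $\delta\le1/4$ from $P_e$. The density and moment bounds force $c\le\mu\le C$. Every lognormal satisfies $Q_e(h_e<\mu/t)=Q_e(h_e>\mu t)$. For a sufficiently large constant $t$, therefore,

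$$
2\delta\ge P_e(h_e<\mu/t)-P_e(h_e>\mu t)\ge c/t-C/t^2>0.
$$

So each good marginal has Kolmogorov distance at least $c$ from all lognormals.

**Step 3.** We add up these discrepancies.

Fix a diagonal lognormal $Q$, and let $\nu\propto\sqrt{PQ}$ be a probability density. Then

$$
-2\log\mathcal A(P,Q)=D_{\mathrm{KL}}(\nu\|P)+D_{\mathrm{KL}}(\nu\|Q).
$$

Since $Q$ is a product, $D_{\mathrm{KL}}(\nu\|Q)\ge\sum_eD_{\mathrm{KL}}(\nu_e\|Q_e)$.

The distribution $P$ has convex support, and $-\log P$ has Hessian at least $\kappa^{-1}\mathrm{Id}$ there. It therefore satisfies Talagrand's inequality $\mathcal W_2^2(\nu,P)\le2\kappa D_{\mathrm{KL}}(\nu\|P)$ for the quadratic Wasserstein distance (Bobkov and Ledoux, 2000). As in Lacker et al. (2024), we combine this with $\sum_e\mathcal W_2^2(\nu_e,P_e)\le\mathcal W_2^2(\nu,P)$ to obtain

$$
-2\log\mathcal A(P,Q)\ge\sum_e\Big(\frac1{2\kappa}\mathcal W_2^2(\nu_e,P_e)+D_{\mathrm{KL}}(\nu_e\|Q_e)\Big).
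$$

For a good edge, the bound $f_e\le C$ shows that the Kolmogorov distance between $\nu_e$ and $P_e$ is at most $C\,\mathcal W_2(\nu_e,P_e)^{1/2}$. By Pinsker's inequality, that between $\nu_e$ and $Q_e$ is at most $D_{\mathrm{KL}}(\nu_e\|Q_e)^{1/2}$. Step 2 and the triangle inequality show that each good edge contributes at least $c$ to the sum.

Hence $-2\log\mathcal A^*(P)\ge cn_0$. Taking $c_0=c/2$, the theorem follows from (14) and Fatou's lemma. ∎
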